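\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Din}{D^{\mathrm{in}}}
\newcommand{\Dout}{D^{\mathrm{out}}}

\title{Class-wise Generalization Beyond the Mean:\\ an Information-Theoretic Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional mutual information (CMI) bounds of Laakom, Bu and Gabbouj control the mean generalization gap of a fixed class. We extend their sharpest bound from the class loss to arbitrary statistics of the model and the super-sample. We then show that their class-CMI bound controls something much stronger than a mean: the fraction of samples of each class that must be replaced to make the super-sample exactly independent of the model. One coupling serves all classes and all losses. It gives a bound on the worst-class gap whose information term is exactly optimal and whose sampling term is optimal up to a universal constant, for every sample size, class distribution and class-wise information budget. It also gives a central limit theorem for class-wise training errors, and bounds for adaptively chosen subtasks and for pairwise metrics such as the AUC.
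\end{abstract}

\section{Introduction}

Information-theoretic bounds relate overfitting to what a model reveals about its training data \cite{XR,SZ}. Laakom, Bu and Gabbouj \cite{LBG} refined this theory to individual classes. Their main results, the class-CMI bound and its sharpest form, the class-$\Delta_yL$-CMI bound, control the mean gap of a class by the information about one selection variable at a time. Later work has tightened bounds on mean gaps all the way to exact identities \cite{Dong25,Lu}. A mean, however, averages over training runs, and it concerns a class chosen before training.

\textbf{Does the trained model generalize on every class?} Mean gaps cannot decide this. An algorithm that picks one of $K$ classes at random and overfits it completely has mean gap about $1/K$ on each class, although every model it outputs fails on some class. Section~\ref{sec:eval} gives an algorithm whose class-$\Delta_yL$-CMI bound tends to zero while every class has a gap near $\pm1/2$. For information about single selection variables, the closest earlier result controls the absolute overall gap only by a fourth root of the information \cite{HVG}.

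Our answer is that \emph{the class-CMI bound counts the samples that separate the super-sample from fresh data}. Related work is discussed in Appendix~\ref{app:related}. We make the following contributions.

\begin{itemize}
\item We extend the class-$\Delta_yL$-CMI bound to arbitrary statistics, with scalar information terms and no additive error (Theorem~\ref{thm:phi}). We turn the class-CMI bound into a coupling, with a smaller right-hand side (Theorem~\ref{thm:coupling}). Both original bounds follow as special cases.
\item We bound the random class gaps themselves (Theorem~\ref{thm:gap}), and determine the largest worst-class gap allowed by given class-wise information budgets (Corollary~\ref{cor:worst} and Theorem~\ref{thm:tight}).
\item We apply the coupling to (i) confidence intervals computed from training data, (ii) subtasks selected after training, and (iii) pairwise metrics between classes or sensitive groups (Section~\ref{sec:apps}).
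\end{itemize}

\textbf{Notations:} All spaces are standard Borel and logarithms are natural. The letters $c,C$ denote positive universal constants. We write $I_{\tZ}$ and $\Var_{\tZ}$ for mutual information and variance under the conditional law given $\tZ$. For $|t|\le1$ let
\[
\varphi(t)=\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)} .
\]
This function is even and convex, and $t^2/2\le\varphi(t)\le t^2\log2$. Its inverse on $[0,1]$ is extended by $\varphi^{-1}(x)=1$ for $x\ge\log2$, so that $\varphi^{-1}(x)\le\min\{1,\sqrt{2x}\}$.

\section{Class-Generalization Error Beyond the Mean}\label{sec:main}

\subsection{CMI-setting}

Let $P$ be a distribution on $\cZ=\mathcal X\times\{1,\dots,K\}$ with class probabilities $0<p_1\le\dots\le p_K$. Put $n_y=np_y$ and $\cZ_y=\mathcal X\times\{y\}$. The super-sample $\tZ$ consists of $n$ pairs $\tZ_i=(Z_i^+,Z_i^-)$, whose $2n$ entries $Z_i^\pm=(X_i^\pm,Y_i^\pm)$ are i.i.d.\ from $P$. Independent fair signs $U_i$ select training points $T_i=Z_i^{U_i}$ and held-out points $H_i=Z_i^{-U_i}$. A possibly randomized algorithm maps $T=(T_i)_i$ to a model $W$. Thus $(T,W)$, $H$ and $U$ are mutually independent. The loss $\ell(w,z)$ takes values in $[0,1]$.

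\begin{definition}[class gap]
Let $R_y(w)=\E[\ell(w,Z)\mid Y=y]$. Let $N_y$ be the number of training points of class $y$, and let $\hat R_y$ be their average loss under $W$, with $\hat R_y=0$ if $N_y=0$. The class gap is the random variable $G_y=R_y(W)-\hat R_y$.
\end{definition}

The CMI bounds of \cite{LBG} concern a mean gap, normalized by $n_y$ in place of $N_y$. With $\one_i^\pm=\one\{Y_i^\pm=y\}$ and $\Delta_yL_i=\one_i^-\ell(W,Z_i^-)-\one_i^+\ell(W,Z_i^+)$, it is $\gen_y=n_y^{-1}\sum_i\E[U_i\Delta_yL_i]$. Theorems 4 and 2 of \cite{LBG} state that
\begin{align}
|\gen_y|&\le\E\Big[\frac1{n_y}\sum_{i=1}^n\sqrt{2I_{\tZ}(\Delta_yL_i;U_i)}\Big]\label{eq:oldL}\\
&\le\E\Big[\frac1{n_y}\sum_{i=1}^n\max(\one_i^+,\one_i^-)\sqrt{2I_{\tZ}(W;U_i)}\Big].\label{eq:oldW}
\end{align}
We call a pair \emph{mixed} if exactly one of its entries has label $y$. Among the pairs that meet class $y$, the proportion of mixed ones is $(2-2p_y)/(2-p_y)$, which is close to one for a rare class.

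\paragraph{$\Delta\Phi$-CMI bound.}
Let $\Phi(w,\tilde z)$ be any bounded measurable statistic, and let $\tZ'$ be a fresh super-sample, independent of everything else. Define
\[
\psi_i(z)=\E\big[\Phi\big(W,(\tZ_{<i},\{z,Z'\},\tZ'_{>i})\big)\,\big|\,W,\tZ_{<i}\big],
\qquad \Delta_i\Phi=\psi_i(Z_i^-)-\psi_i(Z_i^+),
\]
where $\{z,Z'\}$ is the pair formed by $z$ and a fresh $Z'\sim P$ in uniformly random order.

\begin{theorem}[$\Delta\Phi$-CMI]\label{thm:phi}
For every such $\Phi$,
\[
\big|\E\Phi(W,\tZ')-\E\Phi(W,\tZ)\big|\le B(\Phi):=\E\Big[\sum_{i=1}^n\sqrt{2\Var_{\tZ}(\Delta_i\Phi)\,I_{\tZ}(\Delta_i\Phi;U_i)}\Big].
\]
Moreover, $I_{\tZ}(\Delta_i\Phi;U_i)\le I_{\tZ}(W;U_i)$.
\end{theorem}

The proof (Appendix~\ref{app:phi}) replaces whole pairs by fresh ones, so the increments never use the other selection variables.

To recover \eqref{eq:oldL}, take for $\Phi$ the pooled class loss
\[
Q_y(w,\tilde z)=\frac1{n_y}\sum_{i,\pm}\one\{y_i^\pm=y\}\,\ell(w,z_i^\pm).
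\]
Then $\E Q_y(W,\tZ')-\E Q_y(W,\tZ)=\gen_y$ and $\Delta_iQ_y=\Delta_yL_i/n_y$. Each term of \eqref{eq:oldL} is therefore multiplied by $\Var_{\tZ}(\Delta_yL_i)^{1/2}$. This factor is at most $1$, and at most $1/2$ on mixed pairs.

\subsection{Coupling with fresh data}

On a mixed pair, \eqref{eq:oldW} charges class $y$ for information about the entry from the other class \cite[Remark 2]{LBG}. We hide that entry, following an idea of \cite{Dong25}. We also hide all later pairs.

\begin{definition}[local class-CMI]
$\displaystyle J_y=\frac1n\sum_{i=1}^n I\big(W;U_i\mid \tZ_{<i},X_i^+,\,Y_i^+=y\big)$.
\end{definition}

Since the signs are independent of each other and of $\tZ$, further conditioning can only increase these terms. Hence
\[
J_y\le\frac1n\sum_{i=1}^n\E\big[I_{\tZ}(W;U_i)\mid Y_i^+=y\big],\qquad
\sum_y n_yJ_y\le\sum_{i=1}^n I(W;U_i\mid\tZ)\le I(W;U\mid\tZ).
\]

\paragraph{Class-coupling bound.}
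Given a second super-sample $\tZ^*$, consider the positions at which $\tZ$ and $\tZ^*$ differ. Let $\Dout_y$ count those where the entry of $\tZ$ has label $y$. Let $\Din_y$ count those where the entry of $\tZ^*$ has label $y$. The following is our main result.

\begin{theorem}[class-coupling]\label{thm:coupling}
On an extension of the probability space there is a super-sample $\tZ^*\sim P^{\otimes2n}$, independent of $W$, such that for all classes $y$ we have $\E\Dout_y=\E\Din_y=n_yd_y$, where
\begin{equation}\label{eq:coupling}
d_y\le\min\bigg\{\E\Big[\frac1{n_y}\sum_{i=1}^n\frac{\one_i^++\one_i^-}{2}\,\varphi^{-1}\big(I_{\tZ}(W;U_i)\big)\Big],\ \varphi^{-1}(J_y)\bigg\}.
\end{equation}
The coupling does not depend on the loss.
\end{theorem}

The proof (Appendix~\ref{app:coupling}) uses Marton's sequential maximal coupling \cite{Marton}. The key point is that each pair already contains one fresh entry. The chance of having to repair a pair is therefore governed by the posterior bias of a single sign.

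For any $\tZ^*\sim P^{\otimes 2n}$ independent of $W$, the variable $n_y(Q_y(W,\tZ^*)-Q_y(W,\tZ))$ has mean $n_y\gen_y$ and lies in $[-\Dout_y,\Din_y]$. So
\begin{equation}\label{eq:mean}
|\gen_y|\le d_y .
\end{equation}
Thus Theorem~\ref{thm:coupling} implies \eqref{eq:oldW}, with the weight of every mixed pair halved and with a right-hand side that never exceeds one.

\paragraph{Worst-class bound.}
The held-out half of $\tZ$ is fresh, so its contribution to a pooled loss can be subtracted. This transfers the coupling to the training gap.

\begin{theorem}[class gap]\label{thm:gap}
There are random variables $A_y\in[0,1]$, determined by $(W,\tZ)$ and not depending on the loss, such that for all $y$ and $t>0$,
\[
\E\varphi(A_y)\le J_y,\qquad \Prb\big(|G_y|>A_y+t\big)\le16\exp(-n_yt^2/243).
\]
\end{theorem}

\begin{corollary}[worst class]\label{cor:worst}
Let $\rho=\min\big\{1,\max_y\sqrt{\log(y+1)/n_y}\big\}$. Then
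\begin{equation}\label{eq:worst}
\E\max_y|G_y|\le\varphi^{-1}\Big(\sum_yJ_y\Big)+C\rho .
\end{equation}
Also $\E\max_y|G_y|\le B(\Phi_0)+C\rho$, where $\Phi_0=\min\{1,\max_y|Q_y-2R_y|\}$.
\end{corollary}

The proofs are in Appendices~\ref{app:gap} and~\ref{app:worst}. The information term in \eqref{eq:worst} is at most the Euclidean norm of the class-wise bounds $\sqrt{2J_y}$, which can be $\sqrt K$ times smaller than their sum. The second bound involves only information carried by scalars.

\begin{remark}
For the mean gap of one fixed loss, the binarized bounds of \cite{Dong25,Lu} are exact, and we claim no numerical gain over them. Our gain is in what is bounded. We have not optimized the constants in the sampling terms.
\end{remark}

\section{Tightness Evaluations}\label{sec:eval}

We evaluate the bounds on explicit learning problems. In a \emph{table problem}, $\cZ=\{1,\dots,M\}\times\{1,\dots,K\}$, and the first coordinate is uniform and independent of the label. The model contains a table $f:\cZ\to\{0,1\}$, and the loss is $f(z)$. For $K\ge2$ this is the 0-1 loss of a classifier that reads $z$ and errs exactly where $f=1$.

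\begin{theorem}[tightness]\label{thm:tight}
Fix $n$ and $p_1,\dots,p_K$.
\begin{enumerate}
\item[(a)] Let $\gamma$ be a random vector with finitely many values in $(-1,1)^K$, and let $\eta>0$. There is a table problem, whose algorithm draws $\gamma$ internally, with $J_y\le\E\varphi(\gamma_y)+\eta$ and $|\gen_y-\E\gamma_y|\le\eta$ for all $y$, and with $\E\max_y|G_y-\gamma_y|\le C\rho$.
\item[(b)] For $\varepsilon_1,\dots,\varepsilon_K>0$, let $V$ be the supremum of $\E\max_y|G_y|$ over all problems with these class probabilities and with $J_y\le\varepsilon_y$ for all $y$. Then
\[
\max\Big\{\varphi^{-1}\Big(\sum_y\varepsilon_y\Big),\ c\rho\Big\}\le V\le\varphi^{-1}\Big(\sum_y\varepsilon_y\Big)+C\rho .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tight}. Part (a) is a converse to Theorem~\ref{thm:gap}: up to sampling noise, the budgets restrict the joint law of the class gaps only through the $K$ moments $\E\varphi(\gamma_y)$. With constant $\gamma$ and \eqref{eq:mean}, it also shows that $\varphi^{-1}(\varepsilon)$ is the best bound on $d_y$ valid for all problems with $J_y\le\varepsilon$, whatever coupling is used.

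The next proposition shows what the different information measures can and cannot control. It is proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] There are table problems in which, as $M\to\infty$, the bound \eqref{eq:oldL} tends to $0$ while $|G_y|\to1/2$ in probability, for all $y$.
\item[(b)] For each $y$ there are table problems in which $J_y\to0$ while the bound \eqref{eq:oldW} is at least $1-p_y-o(1)$.
\item[(c)] There are problems with $K=1$ in which the bound \eqref{eq:oldW} is $O(0.9^n)$, yet $I(W;U\mid\tZ)\ge cn$ for large $n$. In these problems every $T^*\sim P^{\otimes n}$ independent of $W$ differs from $T$ in more than $n/30$ positions with probability tending to one.
\end{enumerate}
\end{proposition}

By (a), the raw loss differences in \eqref{eq:oldL} cannot replace $\Delta_i\Phi_0$ in Corollary~\ref{cor:worst}. By (b), our bounds can certify one class when memorization of the others makes \eqref{eq:oldW} uninformative. By (c), they can apply when bounds based on the full CMI do not vanish. Part (c) also shows that Theorem~\ref{thm:coupling} becomes false if the super-sample is replaced by the training set.

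\section{Other applications}\label{sec:apps}

The proofs for this section are in Appendix~\ref{app:apps}.

\subsection{From training error to confidence intervals}

When $n_yJ_y$ is small, the coupling changes $o(\sqrt{n_y})$ points of class $y$. The training error then has the same limiting fluctuations as a test error. Let $\sigma_y^2(w)=\Var(\ell(w,Z)\mid Y=y)$.

\begin{corollary}\label{cor:clt}
Consider a sequence of problems with $n_y\to\infty$, $n_yJ_y\to0$, and $\sigma_y(W)\ge\sigma_0$ almost surely for a fixed $\sigma_0>0$. Then $\sqrt{N_y}\,G_y/\sigma_y(W)$ converges in law to $\mathcal N(0,1)$. The same holds with $\sigma_y(W)$ replaced by the empirical standard deviation of the training losses in class $y$.
\end{corollary}

No condition is imposed on the other classes. The assumption $n_yJ_y\to0$ cannot be weakened to $n_yJ_y=O(1)$.

\subsection{Sub-task problem}

In the subtask problem of \cite{LBG}, the model is deployed on a known set $\mathcal A$ of classes. We allow $\mathcal A$ to be chosen after training, even adversarially. Let $p(\mathcal A)=\sum_{y\in\mathcal A}p_y$ and $G_{\mathcal A}=\sum_{y\in\mathcal A}p_yG_y/p(\mathcal A)$.

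\begin{corollary}\label{cor:subtask}
For $0<\tau\le1$,
\[
\E\max_{\mathcal A:\,p(\mathcal A)\ge\tau}|G_{\mathcal A}|\le\varphi^{-1}\Big(\frac1\tau\sum_yp_yJ_y\Big)+C\sqrt{\frac{K}{n\tau}} .
\]
\end{corollary}

\subsection{Pairwise certificates for classes and sensitive attributes}

Our proofs use the label only to partition $\cZ$, so it may be replaced by a sensitive attribute. Metrics such as the AUC compare points from two groups $y\ne y'$ through a kernel $\kappa(w,x,x')\in[0,1]$. Let $\theta(w)$ be its mean under $P_{X|y}\otimes P_{X|y'}$. Let $\hat\theta$ be its average under $W$ over training pairs with labels $(y,y')$, or $0$ if there are none. Information about single signs controls this gap too.

\begin{corollary}\label{cor:auc}
$\E|\theta(W)-\hat\theta|\le C\big(\sqrt{J_y}+\sqrt{J_{y'}}+\min\{n_y,n_{y'}\}^{-1/2}\big)$.
\end{corollary}

\section{Conclusion \& Future Work}

Small class-CMI means that few samples of that class need to be changed to make the super-sample independent of the model. This contains the known bound on the mean gap, and it leads to optimal guarantees for the worst class. Our results are theoretical. Estimating $J_y$ or $B(\Phi_0)$ for large networks remains to be done, as does an extension to unbounded losses.

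\appendix

\section{Appendix: Related work}\label{app:related}

\textbf{Bounds on the mean gap:} The CMI framework is due to \cite{SZ}. It was refined using predictions \cite{HRVG} and loss differences \cite{WM23}. The variance factor in Theorem~\ref{thm:phi} is close to the second-moment factor of \cite{WM24}. Conditioning on only one entry of a pair, and the resulting Jensen--Shannon divergence, appear in \cite{Dong25,Lu}. Our $J_y$ also conditions on the earlier pairs, which is what permits a coupling.

\textbf{Beyond the mean:} It is shown in \cite{HVG} that neither $I(W;T_i)$ nor $I(W;U_i\mid\tZ_i)$ controls the squared gap. Proposition~\ref{prop:examples}(a) is a variant of that counterexample. The same paper bounds the expected squared overall gap by $\frac5{2n}+\frac2n\sum_i\E\sqrt{2I_{\tZ}(W;U_i)}$. This gives a fourth root of the information for the absolute gap, where \eqref{eq:worst} gives a square root.

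Nonlinear statistics are handled through the full CMI in \cite{SZ,FF}, and pairwise losses are studied in \cite{Dong24}. The closest result to Theorem~\ref{thm:phi} is the single-index bound of \cite[Theorem 2]{FF}, which telescopes between the training and held-out samples. Its increments depend on the other signs, so data processing does not bound their information by $I_{\tZ}(W;U_i)$.

\textbf{Couplings and class-dependent analysis:} Marton's inequality \cite{Marton} makes the training set independent of $W$ with at most $\sqrt{nI(W;T)/2}$ expected changes, but $I(W;T)$ can be infinite. The Wasserstein bounds of \cite{RG} move the model and control the mean gap. Class-wise and fairness gaps are bounded in \cite{LBG,LCSB}. We know of no earlier coupling of the data controlled by information about single signs.

\section{Appendix: Proofs of the Theorems in Section~\ref{sec:main}}

\begin{lemma}\label{lem:sign}
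Let $U$ be a fair sign, $V$ a random element, and $m=\E[U\mid V]$. Then $I(V;U)=\E\varphi(m)$ and $\E|m|\le\varphi^{-1}(I(V;U))$. If $V$ is real and bounded, then $|\E UV|\le\sqrt{2\Var(V)I(V;U)}$.
\end{lemma}
\begin{proof}
The divergence of a sign with mean $m$ from a fair sign is $\varphi(m)$. This gives the identity, and Jensen's inequality gives the second claim. Since $\E m=0$, we have $\E UV=\mathrm{Cov}(m,V)$. Apply Cauchy--Schwarz and $m^2\le2\varphi(m)$.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose $\xi_y\in[0,1]$ and $\Prb(\xi_y>t)\le C_0e^{-c_0n_yt^2}$ for all $y$ and $t\in(0,1]$. Then $\E\max_y\xi_y\le C_1\rho$, where $C_1$ depends only on $c_0$ and $C_0$.
\end{lemma}
\begin{proof}
We may assume $\rho<1$, so that $n_y\rho^2\ge\log(y+1)$. If $c_0x^2\ge2$, then
\[
\Prb\big(\max_y\xi_y>x\rho\big)\le C_0\sum_y(y+1)^{-c_0x^2}\le3C_0\,2^{-c_0x^2}.
\]
Integrate over $x$.
\end{proof}

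We also use Freedman's inequality \cite{Freedman}. If $S_n$ is a sum of martingale differences bounded above by $1$, with total conditional variance $V_n$, then $\Prb(S_n\ge x,\,V_n\le v)\le\exp(-x^2/(2v+2x/3))$. In particular,
\begin{equation}\label{eq:freedman}
\Prb(S_n\ge sn_y,\ V_n\le n_y)\le e^{-n_ys^2/3}\qquad(0<s\le1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:phi}}\label{app:phi}

Let $h_i=\E\Phi(W,(\tZ_{\le i},\tZ'_{>i}))$. The pair $\tZ_i$ consists of $T_i$ and $H_i$ in the order given by $U_i$, and $(H_i,U_i)$ is independent of $(W,\tZ_{<i},T_i)$. Hence $h_i=\E\psi_i(T_i)$. Since $H_i\sim P$ is independent of $(W,\tZ_{<i})$, we also have $h_{i-1}=\E\psi_i(H_i)$. Therefore
\[
\E\Phi(W,\tZ')-\E\Phi(W,\tZ)=h_0-h_n=\sum_i\E[\psi_i(H_i)-\psi_i(T_i)]=\sum_i\E[U_i\Delta_i\Phi].
\]
Apply Lemma~\ref{lem:sign} to each term, conditionally on $\tZ$. The last claim is data processing, because $\Delta_i\Phi$ is a function of $(W,\tZ)$. \qed

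\subsection{Proof of Theorem~\ref{thm:coupling}}\label{app:coupling}

\emph{Step 1: posterior bias.} Let $F_i=(W,\tZ_{<i})$, and let $\mu_i$ be the conditional law of $T_i$ given $F_i$. Put
\[
\lambda_i=\frac{\mu_i+P}2,\qquad m_i=\frac{d(\mu_i-P)}{d(\mu_i+P)},\qquad \alpha_i=2(m_i)_+\lambda_i,\qquad \beta_i=2(m_i)_-\lambda_i,
\]
with $m_i$ chosen jointly measurable in $(F_i,z)$. Then $\mu_i-P=\alpha_i-\beta_i$ is the Jordan decomposition. The measures $\alpha_i\le\mu_i$ and $\beta_i\le P$ are mutually singular and have equal mass.

Given $F_i$, the sign $U_i$ is fair. The entry $Z_i^+$ has law $\mu_i$ if $U_i=1$ and law $P$ otherwise. So $Z_i^+$ has conditional law $\lambda_i$, and Bayes' rule gives $m_i(Z_i^+)=\E[U_i\mid F_i,Z_i^+]$. As $U_i$ is independent of $(\tZ_{<i},Z_i^+)$, Lemma~\ref{lem:sign} yields
\begin{equation}\label{eq:J}
J_y=\frac1n\sum_i\E\big[\varphi(m_i(Z_i^+))\mid Y_i^+=y\big]=\frac1{n_y}\sum_i\E\int_{\cZ_y}\varphi(m_i)\,d\lambda_i .
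\end{equation}

\emph{Step 2: one pair.} Given $F_i$, couple $z\sim\mu_i$ with $z^*\sim P$ as follows. Put the measure $\mu_i-\alpha_i$ on the diagonal, and add $\alpha_i\otimes\beta_i/\alpha_i(\cZ)$ if $\alpha_i\ne0$. Under this second part, $z\ne z^*$ almost surely.

Draw an independent $h\sim P$. Let $\Gamma_i$ be the law of $((z,h),(z^*,h))$ or $((h,z),(h,z^*))$, each chosen with probability $1/2$. The first marginal of $\Gamma_i$ is $(\mu_i\otimes P+P\otimes\mu_i)/2$, which is the law of $\tZ_i$ given $F_i$. The second marginal is $P\otimes P$.

\emph{Step 3: all pairs.} Let $\omega_1,\dots,\omega_n$ be i.i.d.\ uniform variables, independent of everything else. Disintegrate $\Gamma_i$ over its first coordinate, and use $\omega_i$ to draw $\tZ_i^*$ from the resulting kernel at $\tZ_i$. Thus $\tZ_i^*$ is a function of $(W,\tZ_{\le i},\omega_i)$.

Let $\mathcal G_i=\sigma(F_i,\omega_{<i})$. Since $\omega_{<i}$ is independent of $(W,\tZ,\omega_i)$, the law of $(\tZ_i,\tZ_i^*)$ given $\mathcal G_i$ is $\Gamma_i$. In particular, $\tZ_i^*\sim P\otimes P$ is independent of $\mathcal G_i$, which determines $(W,\tZ_{<i}^*)$. By induction, $\tZ^*\sim P^{\otimes2n}$ is independent of $W$.

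\emph{Step 4: counting.} Pair $i$ contributes a $\mathcal G_{i+1}$-measurable indicator to each of $\Dout_y$ and $\Din_y$. Their conditional means given $\mathcal G_i$ are $\alpha_i(\cZ_y)$ and $\beta_i(\cZ_y)$. The difference $\Dout_y-\Din_y$ equals the number of labels $y$ in $\tZ$ minus the number in $\tZ^*$, so it has mean zero. Hence
\[
d_y=\frac1{2n_y}\sum_i\E(\alpha_i+\beta_i)(\cZ_y)=\frac1n\sum_i\E\big[|m_i(Z_i^+)|\mid Y_i^+=y\big].
\]
Jensen's inequality and \eqref{eq:J} give $\varphi(d_y)\le J_y$.

For the other bound, let $\bar m_i=\E[U_i\mid W,\tZ]$. Conditional Jensen gives $\E[\one_i^+|m_i(Z_i^+)|]\le\E[\one_i^+|\bar m_i|]$. Swapping the entries of pair $i$ and flipping $U_i$ preserves the law of $(W,\tZ,U)$, so $\E[\one_i^+|\bar m_i|]=\E[\one_i^-|\bar m_i|]$. Finally, Lemma~\ref{lem:sign} gives $\E[|\bar m_i|\mid\tZ]\le\varphi^{-1}(I_{\tZ}(W;U_i))$. This proves \eqref{eq:coupling}. \qed

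\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Fix $y$ and set
\[
a=\frac1{n_y}\sum_i\alpha_i(\cZ_y),\qquad b=\frac1{n_y}\sum_i\beta_i(\cZ_y)\le1,\qquad A_y=\min\{a,b\}.
\]

\emph{The moment bound.} The total mass $n_y^{-1}\sum_i\lambda_i(\cZ_y)$ equals $\nu=1+(a-b)/2\ge1/2$. Also $n_y^{-1}\sum_i\int_{\cZ_y}|m_i|\,d\lambda_i=(a+b)/2$. By Jensen's inequality,
\[
\frac1{n_y}\sum_i\int_{\cZ_y}\varphi(m_i)\,d\lambda_i\ge\nu\,\varphi\Big(\frac{a+b}{2\nu}\Big).
\]
If $a\ge b$, then $\nu\ge1$ and $(a+b)/(2\nu)=(b+\nu-1)/\nu\ge b$, so the right side is at least $\varphi(b)$. If $a<b$, then $\nu<1$. Convexity and $\varphi(0)=0$ then show that the right side is at least $\varphi((a+b)/2)\ge\varphi(a)$. Taking expectations and using \eqref{eq:J} gives $\E\varphi(A_y)\le J_y$.

\emph{The tail bound.} Let $u(z)=\one\{z\in\cZ_y\}(R_y(W)-\ell(W,z))$, and write $u(S)$ for its sum over the entries of a sample $S$. Given $W$, we have $|u|\le1$, $\int u\,dP=0$ and $\int u^2dP\le p_y$. Also $N_yG_y=u(T)=u(\tZ)-u(H)$. On $\cZ_y$, the function $u$ takes values in $[R_y(W)-1,R_y(W)]$. Hence $|u(\tZ)-u(\tZ^*)|\le\max\{\Dout_y,\Din_y\}$, and
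\begin{equation}\label{eq:split}
N_y|G_y|\le\max\{\Dout_y,\Din_y\}+|u(\tZ^*)|+|u(H)|.
\end{equation}

Call $T$, $H$ and the two columns of $\tZ^*$ the four \emph{blocks}. Each has law $P^{\otimes n}$, and each of the last three is independent of $W$. Fix $s\in(0,1]$. By $8+6+2$ applications of \eqref{eq:freedman}, the following hold together outside an event of probability at most $16e^{-n_ys^2/3}$:
\begin{enumerate}
\item[(i)] the number of labels $y$ in each block is within $sn_y$ of $n_y$;
\item[(ii)] $|u(S)|\le sn_y$ for each of the last three blocks $S$;
\item[(iii)] $\Din_y\le n_y(b+s)$, and if $a\le1$ then $\Dout_y\le n_y(a+s)$.
\end{enumerate}
For (iii) we use the indicators of Step 4, whose total conditional variances are at most $n_yb$ and $n_ya$.

By (iii), $\min\{\Dout_y,\Din_y\}\le n_y(A_y+s)$. By (i), $|\Dout_y-\Din_y|\le4sn_y$. So (ii) and \eqref{eq:split} give $N_y|G_y|\le n_y(A_y+8s)$. Since $|G_y|\le1$ and $|N_y-n_y|\le sn_y$, we get $|G_y|\le A_y+9s$. Take $s=t/9$; for $t>9$ there is nothing to prove. \qed

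\subsection{Proof of Corollary~\ref{cor:worst}}\label{app:worst}

We have $\varphi(\E\max_yA_y)\le\E\max_y\varphi(A_y)\le\sum_yJ_y$. Applying Lemma~\ref{lem:max} to $(|G_y|-A_y)_+$ proves \eqref{eq:worst}.

For the second bound, write
\[
Q_y(W,\tZ)-2R_y(W)=-G_y+e_y,\qquad
e_y=\Big(\frac{N_y}{n_y}-1\Big)\hat R_y+\Big(\frac1{n_y}\sum_{i:H_i\in\cZ_y}\ell(W,H_i)-R_y(W)\Big).
\]
Thus $\max_y|G_y|\le\Phi_0(W,\tZ)+\max_y\min\{1,|e_y|\}$. By \eqref{eq:freedman}, each of $|e_y|$ and $|Q_y(W,\tZ')-2R_y(W)|$ exceeds $t\le1$ with probability at most $4e^{-n_yt^2/12}$. Lemma~\ref{lem:max} bounds both $\E\max_y\min\{1,|e_y|\}$ and $\E\Phi_0(W,\tZ')$ by $C\rho$. Now apply Theorem~\ref{thm:phi}. \qed

\section{Appendix: Proofs for Section~\ref{sec:eval}}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\emph{(a)} The algorithm draws $\gamma$ independently of the data and outputs $W=(\gamma,f)$. Given $(\gamma,T)$, the entries of $f$ are independent. For $z\in\cZ_y$, the bit $f(z)$ has mean $(1-\gamma_y)/2$ if $z$ occurs in $T$, and mean $(1+\gamma_y)/2$ otherwise.

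To bound $J_y$, condition further on $\gamma$ and $T_{-i}$. This can only increase the $i$th term, because $U_i$ is independent of $(\gamma,T_{-i},\tZ_{<i},Z_i^+)$. Given also $Z_i^+=z\in\cZ_y$, the information is the Jensen--Shannon divergence $\mathrm{JS}(P_+,P_-)$. Here $P_+$ is the law of $f$ when $T_i=z$, and $P_-$ is its law when $T_i\sim P$.

Let $P_0$ be the law of the table trained on $T_{-i}$ alone. The product laws $P_+$ and $P_0$ differ at most in coordinate $z$, so $\mathrm{JS}(P_+,P_0)\le\varphi(\gamma_y)$. Moreover,
\[
\frac{dP_-}{dP_0}-1=\sum_{z'\notin T_{-i}}P(z')(r_{z'}-1),
\]
where $r_{z'}$ is the likelihood ratio of coordinate $z'$. Under $P_0$ these ratios are independent with mean one. Their variances are at most a constant $C_\gamma$ depending only on the support of $\gamma$. Since $P(z')\le1/M$,
\[
\mathrm{JS}(P_-,P_0)\le D(P_-\|P_0)\le\chi^2(P_-\|P_0)\le C_\gamma/M.
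\]
As $\sqrt{\mathrm{JS}}$ is a metric \cite{ES}, it follows that $\limsup_{M\to\infty}J_y\le\E\varphi(\gamma_y)$.

As $M\to\infty$, the training points are distinct with probability tending to one, and $R_y(W)-(1+\gamma_y)/2\to0$ in probability. Hence $\gen_y\to\E\gamma_y$, and $(\gamma,G)$ converges in law to $(\gamma,G^\infty)$, where
\begin{equation}\label{eq:limit}
G_y^\infty=\frac{1+\gamma_y}2-\frac{\mathrm{Bin}(N_y,(1-\gamma_y)/2)}{N_y},\qquad 0/0:=0 .
\end{equation}
We have $|G_y^\infty-\gamma_y|\le1$. By the Chernoff and Hoeffding bounds, for $t\le1$,
\[
\Prb(|G_y^\infty-\gamma_y|>t)\le\Prb(N_y<n_y/2)+2e^{-n_yt^2}\le3e^{-n_yt^2/8}.
\]
Apply Lemma~\ref{lem:max} and take $M$ large.

\emph{(b)} The upper bound is \eqref{eq:worst}. Put $\varepsilon=\sum_y\varepsilon_y$ and take $0<a<\varphi^{-1}(\varepsilon)$. Draw a class $L$ with $\Prb(L=y)=\varepsilon_y/\varepsilon$, and let $\gamma_y=a\one\{L=y\}$. Then $\E\varphi(\gamma_y)=\varepsilon_y\varphi(a)/\varepsilon<\varepsilon_y$, so the budgets hold for large $M$. By \eqref{eq:limit}, the conditional mean of $G_L^\infty$ is $a$ when $N_L>0$, and $(1+a)/2\ge a$ otherwise. So $V\ge a$, and hence $V\ge\varphi^{-1}(\varepsilon)$.

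For the term $c\rho$, use a constant model, a fair bit $X$ independent of the label, and the loss $\ell(w,(x,y))=x$. Then all $J_y$ vanish. Given the labels, the $G_y$ are independent. Each $2G_y$ is an average of $N_y$ fair signs, or equals $1$ if $N_y=0$.

Fix $k$ and put $q=\max\{1,\lfloor\log_{24}k\rfloor\}$. By Markov's inequality, $N_1+\dots+N_k\le2kn_k$ with probability at least $1/2$. On this event at least $k/2$ of the first $k$ classes have $N_y\le4n_k$.

For such a class with $N_y\ge1$, split its signs into $r=\min\{q,N_y\}$ groups, each of size at least $N_y/(2r)$. A sum of $j$ signs has fourth moment at most $3j^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt{j/2}$ with probability at least $1/24$. So with probability at least $24^{-q}\ge1/(24k)$,
\[
G_y\ge\tfrac14\sqrt{r/N_y}\ge\tfrac14\min\big\{1,\sqrt{q/(4n_k)}\big\}.
\]
The last lower bound also holds if $N_y=0$. By independence, some class attains it with conditional probability at least $1-e^{-1/48}$. Since $q\ge c\log(k+1)$, maximizing over $k$ gives $V\ge c\rho$. \qed

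\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

In a table problem, the entries of $\tZ$ are distinct with probability at least $1-2n^2/M$.

\emph{(a)} Draw one fair bit and assign it to all training points. Fill the rest of the table with independent fair bits, and output the table. Given a super-sample with distinct entries, $(f(Z_i^+),f(Z_i^-))$ is uniform for either value of $U_i$. So \eqref{eq:oldL} tends to zero. On the other hand, $R_y(W)\to1/2$ in probability and $\hat R_y\in\{0,1\}$.

\emph{(b)} Use the algorithm of Theorem~\ref{thm:tight}(a) with $\gamma_y=0$ and all other coordinates equal to $1/2$. Then $J_y\to0$. Given distinct entries, the table bit at the other entry of a mixed pair carries information $\varphi(1/2)\ge1/8$ about $U_i$. The expected number of mixed pairs is $2n_y(1-p_y)$, which gives the claim.

\emph{(c)} Let $P$ be uniform on $\mathbb F_2$. Let $k=\lfloor n/4\rfloor$ and $W=\Lambda T$, for a $k\times n$ matrix $\Lambda$ over $\mathbb F_2$. Let $S_i$ be the set of $j\ne i$ with $Z_j^+\ne Z_j^-$. If the columns indexed by $S_i$ span $\mathbb F_2^k$, then $W$ is uniform given $(\tZ,U_i)$. In that case $I_{\tZ}(W;U_i)=0$ and $I_{\tZ}(W;U)=k\log2$.

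For a uniformly random $\Lambda$, a union bound over nonzero linear functionals shows that spanning fails with probability at most
\[
\E\,2^{k-|S_i|}=2^k(3/4)^{n-1}=O(0.9^n).
\]
Fix a matrix for which this bound holds on average over $i$. This proves the first two claims. For large $n$, it also forces $\Lambda$ to have rank $k$.

Given $W$, the training set lies in a coset of size $2^{n-k}$, while $T^*$ is uniform. A Hamming ball of radius $n/30$ has at most $2^{0.22n}$ points. So $T^*$ is within distance $n/30$ of the coset with probability at most $2^{0.22n-k}\to0$. \qed

\section{Appendix: Proofs for Section~\ref{sec:apps}}\label{app:apps}

\subsection{Proof of Corollary~\ref{cor:clt}}

Let $\zeta,\zeta',\zeta^*$ be the sums $u(T),u(H),u(\tZ^*)$ of Appendix~\ref{app:gap}, each divided by $\sigma_y(W)\sqrt{n_y}$. By Theorem~\ref{thm:coupling},
\[
\E|\zeta+\zeta'-\zeta^*|\le2\sqrt{2n_yJ_y}/\sigma_0\to0 .
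\]
Given $(W,T)$, the variable $\zeta'$ is a sum of i.i.d.\ centered terms with total variance one. Each term is bounded by $1/(\sigma_0\sqrt{n_y})$. So for each $t$, its conditional characteristic function $\vartheta_W(t)$ tends to $e^{-t^2/2}$ uniformly in $W$. Given $W$, the characteristic function of $\zeta^*$ is $\vartheta_W(t)^2$. Therefore
\[
\E[e^{\mathrm it\zeta}\vartheta_W(t)]-\E[\vartheta_W(t)^2]\to0,
\]
and hence $\E e^{\mathrm it\zeta}\to e^{-t^2/2}$. The first claim follows from $u(T)=N_yG_y$ and $N_y/n_y\to1$ in probability. Theorem~\ref{thm:gap}, applied to $\ell$ and $\ell^2$, shows that the empirical variance is consistent.

To see that $n_yJ_y=O(1)$ is not enough, take $\gamma_y=n_y^{-1/2}$ in Theorem~\ref{thm:tight}(a), with $M$ growing fast enough. Then $n_yJ_y$ is bounded and $\sigma_y(W)\to1/2$. By \eqref{eq:limit}, the limit law is $\mathcal N(2,1)$. The variance condition holds with probability tending to one. It can be made to hold surely by using a fixed non-degenerate loss on the exceptional models, which changes neither $J_y$ nor the limit. \qed

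\subsection{Proof of Corollary~\ref{cor:subtask}}

Let $\xi_y=(|G_y|-A_y)_+$, so that $\E\xi_y^2\le C/n_y$ by Theorem~\ref{thm:gap}. If $p(\mathcal A)\ge\tau$, then Jensen's inequality with weights $p_y/p(\mathcal A)$ gives
\[
|G_{\mathcal A}|\le\varphi^{-1}\Big(\frac1\tau\sum_yp_y\varphi(A_y)\Big)+\Big(\frac1\tau\sum_yp_y\xi_y^2\Big)^{1/2}.
\]
The right side does not depend on $\mathcal A$. Take expectations, using the concavity of $\varphi^{-1}$ and of the square root. \qed

\subsection{Proof of Corollary~\ref{cor:auc}}

Let $m=\min\{n_y,n_{y'}\}$; we may assume $m\ge1$. Let $\mathcal E$ be the event that, in each of the four blocks, the counts of $y$ and $y'$ lie between $1/2$ and $3/2$ times their means. Chebyshev's inequality gives $\Prb(\mathcal E^c)\le32/m$. As $|\theta(W)-\hat\theta|\le1$, it suffices to bound the error on $\mathcal E$.

Suppress $W$ and use Hoeffding's decomposition:
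\[
\kappa_1(x)=\int\kappa(x,\cdot)\,dP_{X|y'},\qquad \kappa_2(x')=\int\kappa(\cdot,x')\,dP_{X|y},\qquad \kappa_0=\kappa-\kappa_1-\kappa_2+\theta .
\]
Then $|\kappa_0|\le2$, and $\kappa_0$ has mean zero in each argument. For samples $S,S'$, let $\Sigma(S,S')$ be the sum of $\kappa_0$ over the class-$y$ entries of $S$ and the class-$y'$ entries of $S'$.

On $\mathcal E$, the error $\theta-\hat\theta$ is the sum of three terms: the class-$y$ gap of the loss $\kappa_1$, the class-$y'$ gap of the loss $\kappa_2$, and $-\Sigma(T,T)/(N_yN_{y'})$. By Theorem~\ref{thm:gap}, the first two have total expected absolute value at most $\sqrt{2J_y}+\sqrt{2J_{y'}}+C/\sqrt m$. For the third,
\[
\Sigma(T,T)=\big[\Sigma(\tZ,\tZ)-\Sigma(\tZ^*,\tZ^*)\big]+\Sigma(\tZ^*,\tZ^*)-\Sigma(T,H)-\Sigma(H,T)-\Sigma(H,H).
\]

In each of the last four sums, one argument ranges over fresh points. Condition on $W$, on the labels of the samples in that sum, and on the features in the other argument. What remains is a sum of independent centered terms, each bounded by twice the class count of the other argument. Its second moment is at most $C(n_y^2n_{y'}+n_yn_{y'}^2)$. So its expected absolute value is at most $Cn_yn_{y'}/\sqrt m$.

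On $\mathcal E$, the bracket has absolute value at most
\[
6n_{y'}(\Dout_y+\Din_y)+6n_y(\Dout_{y'}+\Din_{y'}).
\]
Divide by $N_yN_{y'}\ge n_yn_{y'}/4$ and apply Theorem~\ref{thm:coupling}. \qed

\end{document}
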